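# How often can a robust estimator agree with the maximum likelihood estimator?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a regular parametric model of fixed dimension, indexed by a compact rectangle, whose score and Hessian have exponential moments. We ask how small the probability can be that a Hellinger-robust estimator differs from the maximum likelihood estimator when the model is true. We find the order of the best exponent, truncated at $n$, in every such model. For estimators whose risk bound has a remainder $1/n$, this exponent lies between $\sqrt n$ and $n$. It is of order $n$ if and only if the score is uniformly sub-Gaussian near the true parameter. It is only of order $\sqrt n$ for exponential distributions. This disproves the exponential bound stated in Theorem 2.2 of Sart (2016), and shows that no other robust estimator satisfies it in that model. We prove that Sart's procedure nevertheless attains the optimal order, up to its discretization error. We also obtain exact constants for scores with exponential tails and for the Gaussian translation model.

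## 1. Introduction

We observe independent random variables $X_1,\dots,X_n$ with a common density $s$ with respect to a measure $\mu$. We estimate $s$ by means of a parametric model $\mathscr F=\{f_\theta,\ \theta\in\Theta\}$. The loss is the squared Hellinger distance $h^2(f,g)=\frac12\int(\sqrt f-\sqrt g)^2\,d\mu$.

### 1.1. Robustness and the maximum likelihood estimator

An estimator $\check\theta$ with values in $\Theta$ will be called *$(A,\tau)$-robust* if
$$\mathbb E_s\,h^2(s,f_{\check\theta})\le A\,\big(h^2(s,\mathscr F)+\tau^2\big)\qquad\text{for every density } s.\tag{1}$$
In finite-dimensional models, the test-based procedures of Birgé [6] and Baraud [2] satisfy (1) with $\tau=n^{-1/2}$ and $A$ independent of $n$. The maximum likelihood estimator (m.l.e.) $\tilde\theta$ generally does not, although it is the natural choice when the model is regular and true. One would therefore like a robust estimator that returns the m.l.e. on almost all samples drawn from the model.

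### 1.2. Estimators that agree with the m.l.e.

Beran [5] showed that Hellinger robustness is compatible with asymptotic efficiency. Agreement with the m.l.e. is a stronger property. Baraud, Birgé and Sart [4, Section 5] proved that the m.l.e. is asymptotically a $\rho$-estimator in sufficiently regular true models. Baraud and Birgé [3, Section 6] proved that it is one in convex models. For the Gaussian mean, an estimator that resists corruption and equals the sample mean on most clean samples is described in [7, Theorem 3.2].

The strongest general statement known to us is Theorem 2.2 of Sart [9]. Sart builds a robust estimator $\hat\theta$ from a small number of tests. He shows that, with probability $1-\zeta_n\to1$, it is within a discretization error of a root of the likelihood equation. The last assertion of that theorem is that $\zeta_n=O(e^{-bn})$ when the derivatives of the log-likelihood have exponential moments. We know of no earlier lower bound on the probability of disagreement.

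### 1.3. The purposes of this paper

We work under these exponential moment conditions, in any fixed dimension (Assumption 2.1). Let $\mathbb P_0$ be the law of the sample when $s=f_{\theta_0}$, and set
$$p_n(A,\tau)=\inf\big\{\mathbb P_0[\check\theta\ne\tilde\theta]:\ \check\theta\text{ is }(A,\tau)\text{-robust}\big\}.$$
Our main result is that, for $A$ fixed and large enough, $n$ large and $n^{-1/2}\le\tau\le1$,
$$\min\{n,\,-\log p_n(A,\tau)\}\asymp\mathcal E_n(\tau),$$
where $\mathcal E_n(\tau)$ is an explicit functional of the tails of the score. For $\tau=n^{-1/2}$ we obtain the following orders.

| Model | $\mathcal E_n$ |
|---|---|
| Exponential; Gaussian with unknown mean and variance | $\sqrt n$ |
| Poisson | $\sqrt n\log n$ |
| Translates of a density proportional to $\exp(-\lvert x\rvert^\beta)$, $\beta>2$ | $n^{\beta/(2\beta-2)}$ |
| A curved family whose score at $\theta_0$ is Gaussian (Example 5) | $n^{2/3}$ |
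| Gaussian or Cauchy translation model | $n$ |

The exponential model is Example 1 of [9] and satisfies the hypotheses of its Theorem 2.2. The last assertion of that theorem is thus false, and changing the estimator cannot repair it. We show that, under those hypotheses, it holds exactly when the score is uniformly sub-Gaussian near $\theta_0$.

We then compute three exact constants.

- When the score has an exponential tail, we find the logarithmic asymptotics of the probability that some parameter beats the m.l.e. in Baraud's test.
- For the same tails and $d=1$, we show that $\hat\theta-\tilde\theta$ has the best moderate deviation exponent available to a robust estimator.
- In the one-dimensional Gaussian translation model, the best exponent is $bn$, with $b\sim2A$ as $A\to\infty$.

Several tools are borrowed. The comparison of Baraud's test with the log-likelihood comes from [4] and [9, Section 5.3]; here we keep the contribution of large scores instead of bounding it by a cube. The change of measure is in the tradition of Bahadur [1], and the role of a single large summand goes back to Nagaev [8]. In the Gaussian case we use the resilience condition of Steinhardt, Charikar and Valiant [10].

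### 1.4. Organization of the paper and notation

Section 2 contains the general bounds, Section 3 the examples and Section 4 the exact constants. The proofs are in Section 5.

We write $h(\theta,\theta')=h(f_\theta,f_{\theta'})$, $l_\theta=\log f_\theta$ and $L(\theta)=n^{-1}\sum_i l_\theta(X_i)$. The m.l.e. $\tilde\theta$ is any measurable maximizer of $L$ on $\Theta$. The supremum norm of $\mathbb R^d$ is $|\cdot|$. The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, may depend on the model, on $\theta_0$ and on fixed parameters such as $A$ and $\kappa$. They never depend on $n$, $\tau$ or $t$.

## 2. The probability of disagreement

### 2.1. Assumption on the model

**Assumption 2.1.** The set $\Theta$ is a compact rectangle of $\mathbb R^d$, and $\theta_0$ belongs to its interior $\mathring\Theta$. Moreover:

1. There are $\underline R,\overline R>0$ such that $\underline R|\theta-\theta'|^2\le h^2(\theta,\theta')\le\overline R|\theta-\theta'|^2$ on $\Theta^2$.
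2. For every $x$, the map $\theta\mapsto l_\theta(x)$ is finite and continuous on $\Theta$, and of class $C^2$ on $\mathring\Theta$. Its gradient and Hessian are $\dot l_\theta(x)$ and $\ddot l_\theta(x)$.
3. Let $Y=\|\dot l_{\theta_0}\|$, $\varphi=\sup_{\theta\in\mathring\Theta}\|\ddot l_\theta\|$ and $Z=Y+\varphi$. Then $\mathbb E_0e^{\lambda Z(X_1)}<\infty$ for some $\lambda>0$.

For $d=1$, this follows from the hypotheses of the last assertion of [9, Theorem 2.2], after removing a null set.

The third condition does not depend on the choice of norm. From now on we use the Fisher inner product $\langle u,v\rangle=u^TI(\theta_0)v$ and its norm $\|\cdot\|$. As shown in Section 5.1,
$$8\underline R|u|^2\le\|u\|^2\le8\overline R|u|^2.$$
Gradients, Hessians, diameters and closed balls $\mathcal B(\theta,r)$ all refer to this inner product.

### 2.2. Basic ideas

For $y>0$ and $\tau\in[0,1]$, with the convention $y/0=\infty$, set
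$$G_\theta(y)=-\log\mathbb P_0\big[\|\dot l_\theta(X_1)\|>y\big],\qquad H(y)=\min\Big\{\frac{y^2}n,\ \frac y{n\tau},\ 1\Big\}.$$

Heuristically, $k$ observations whose scores have size $y$ and a common direction move the m.l.e. by about $ky/n$. An estimator satisfying (1) must treat them as a contamination, and moves by at most about $\sqrt{k/n}+\tau$. The two estimators separate when $k$ is a large multiple of $1/H(y)$.

Such observations occur with probability at least about $e^{-kG_\theta(y)}$. The rest of the sample can also imitate a parameter $\theta$ at which the score has heavier tails, at a logarithmic cost of order $n\|\theta-\theta_0\|^2$. This leads us to define
$$\mathcal E_n(\tau)=\inf_{\theta\in\mathring\Theta,\ y>0}\Big\{n\|\theta-\theta_0\|^2+\frac{1+G_\theta(y)}{H(y)}\Big\}.$$
This quantity is at least $1$. It is constant for $\tau\le n^{-1/2}$, and we denote that value by $\mathcal E_n$. We always have
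$$c\,(\sqrt n+n\tau)\le\mathcal E_n(\tau)\le Cn.\tag{2}$$
For the first inequality, $\|\dot l_\theta\|\le CZ$ gives $1+G_\theta(y)\ge cy$, while $H(y)\le y/\max(\sqrt n,n\tau)$. For the second, take $\theta=\theta_0$ and $y=1/2$, and note that $\mathbb E_0Y^2=d$.

### 2.3. A lower bound for all robust estimators

**Theorem 2.1.** *Suppose that Assumption 2.1 holds and let $A>0$. There exist $c,C>0$ with the following property. Let $\tau\in[n^{-1/2},1]$ satisfy $\mathcal E_n(\tau)\le cn$, and let $\check\theta$ be $(A,\tau)$-robust. Then, with $\mathbb P_0$-probability at least $e^{-C\mathcal E_n(\tau)}$, the ball $\mathcal B(\check\theta,\tau)$ contains neither $\tilde\theta$ nor any root of $\dot L$.*

The proof uses (1) only for contaminated densities $(1-\varepsilon)f_\theta+\varepsilon q$.

### 2.4. The test and the estimation procedure

Let $\psi(z)=2\sqrt2\,(e^{z/2}-1)/\sqrt{1+e^z}$. Baraud's statistic, multiplied by $2\sqrt2$, is
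$$T(\theta,\theta')=\frac1n\sum_{i=1}^n\psi\big(l_{\theta'}(X_i)-l_\theta(X_i)\big)+\frac12\int\psi(l_{\theta'}-l_\theta)\,(f_\theta+f_{\theta'})\,d\mu .$$
It is antisymmetric, and positive values favour $\theta'$. Proposition 2 of [2], recalled in [9, Section 5.2], states that
$$\tfrac14\,\mathbb E_0T(\theta,\theta')\le(1+2^{-1/2})\,h^2(\theta_0,\theta)-(1-2^{-1/2})\,h^2(\theta_0,\theta').\tag{3}$$

Fix $\kappa\in(0,\bar\kappa)$, where $\bar\kappa=(2+\sqrt2)^{-2}$, and let $t\in(0,1]$. Let $\hat\theta$ be the estimator of [9], given by Algorithm 1 if $d=1$ and by Algorithms 2 and 3 if $d\ge2$. We use a grid of step $t(\overline Rn)^{-1/2}$, a stopping accuracy no larger than this step, and any admissible radii for which the algorithms terminate. Let $\pi$ denote rounding to the grid, and set
$$\omega=3t/\sqrt n,\qquad C_0=\overline R/\underline R.$$
We need only the following facts, from Section 2.4 of [9] and the two lemmas of its Appendix.

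**(P1)** The procedure builds rectangles $\Theta=\Theta_1\supset\dots\supset\Theta_N\ni\hat\theta$. We have $\operatorname{diam}\Theta_N\le\omega$, and $\|\pi(\theta)-\theta\|\le\omega$ for all $\theta$.

**(P2)** For each $\xi\in\Theta_i\setminus\Theta_{i+1}$, there are $\theta,\theta'\in\Theta_i$ such that
$$T(\pi(\theta),\pi(\theta'))\ge0,\qquad h(\theta,\xi)\le\sqrt\kappa\,h(\theta,\theta'),\qquad\operatorname{diam}\Theta_i\le C_0\|\theta-\theta'\|.$$

**(P3)** If $d=1$, these two points are the endpoints of $\Theta_i$. An endpoint $\theta$ moves only if $T(\pi(\theta),\pi(\theta'))\ge0$, and it never moves past the midpoint.

Integrating the deviation bounds of [9, Theorems 2.1 and 4.1] shows that $\hat\theta$ is $\big(C,\sqrt{\log(e/t)/n}\big)$-robust.

### 2.5. A matching upper bound

**Theorem 2.2.** *Under Assumption 2.1, there exist $c,C>0$ such that, for all $n\ge1$, $t\in(0,1]$ and $\tau\in[0,1]$,*
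$$\mathbb P_0\Big[\|\hat\theta-\tilde\theta\|>\tau+66\,C_0\frac t{\sqrt n}\Big]\le Ce^{-c\,\mathcal E_n(\tau)}.$$

Exact agreement is obtained by returning $\tilde\theta$ whenever it is close to $\hat\theta$.

**Corollary 2.1.** *Under Assumption 2.1, there is $A_0$ such that, for each $A\ge A_0$, all large $n$ and all $\tau\in[n^{-1/2},1]$,*
$$c\,\mathcal E_n(\tau)\le\min\{n,-\log p_n(A,\tau)\}\le C\,\mathcal E_n(\tau).$$
*The first inequality is achieved by an estimator that does not depend on $\theta_0$.*

We say that the score is *locally sub-Gaussian* if there is $c>0$ such that $1+G_\theta(y)\ge cy^2$ for all $y>0$ and all $\theta$ in a neighbourhood of $\theta_0$.

**Corollary 2.2.** *Suppose that Assumption 2.1 holds.*

1. *If the score is locally sub-Gaussian, then $\mathcal E_n\asymp n$. With $\mathbb P_0$-probability at least $1-Ce^{-cn}$, the m.l.e. is a root of $\dot L$ and $\|\hat\theta-\tilde\theta\|\le Ct/\sqrt n$.*
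2. *Otherwise, let $\check\theta_n$ be any sequence of $(A,\tau_n)$-robust estimators with $\tau_n\to0$. The $\mathbb P_0$-probability that $\mathcal B(\check\theta_n,n^{-1/2})$ contains no root of $\dot L$ is $e^{-o(n)}$.*

**Remark.** In [9, Theorem 2.2], $t\to0$ and $|\log t|=o(n)$. The second part therefore applies to $\hat\theta$, and contradicts the exponential bound stated there whenever the score is not locally sub-Gaussian. The gap is in [9, Section 5.6]. The good event controls the empirical mean of $\varphi_1^3$, where $\varphi_1$ is an envelope of the score, but an exponential moment is proved only for $\varphi_1$. The other assertions of that theorem are not affected.

## 3. Examples

In each example, $\Theta$ is a compact rectangle inside the usual parameter space, and Assumption 2.1 holds.

Suppose that $1+G_\theta(y)\asymp1+y^\gamma$, uniformly for $\theta$ near $\theta_0$, with $\gamma\in[1,2]$. Then
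$$\mathcal E_n(\tau)\asymp n\tau^{2-\gamma}\quad\text{for }\tau\in[n^{-1/2},1],\qquad\text{and so}\qquad\mathcal E_n\asymp n^{\gamma/2}.$$
The lower bound follows from $1/H(y)\ge n\tau^{2-\gamma}y^{-\gamma}$, since parameters far from $\theta_0$ contribute at least $cn$. For the upper bound, take $\theta=\theta_0$ and $y=1/\tau$.

**Example 1.** For $f_\theta(x)=\theta e^{-\theta x}$ on $(0,\infty)$, the score is affine in $x$ and $\gamma=1$. For Gaussian distributions with unknown mean and variance, it is quadratic in $x$ and again $\gamma=1$. In both models $\mathcal E_n(\tau)\asymp n\tau$.

**Example 2.** For the translates of a density proportional to $e^{-|x|^\beta}$ with $\beta\ge2$, the score has size $|x-\theta|^{\beta-1}$. Hence $\gamma=\beta/(\beta-1)$.

**Example 3.** In the Cauchy translation model the score is bounded, so $\mathcal E_n\asymp n$.

**Example 4.** In the Poisson model, $1+G_\theta(y)\asymp1+y\log(e+y)$. The infimum is attained, up to constants, at $y=\sqrt n$. Thus $\mathcal E_n\asymp\sqrt n\log n$.

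**Example 5.** The score at $\theta_0$ does not determine the answer. Let $X_1=(U,V)$, where $U\sim\mathcal N(\theta,1)$ and $V$ is independent and exponential with rate $1+\theta^2$. Take $\Theta=[-1,1]$ and $\theta_0=0$. Then
$$\dot l_\theta=U-2\theta V+\Big(\frac{2\theta}{1+\theta^2}-\theta\Big),$$
which is standard Gaussian at $\theta_0$. The last term is at most $1$ in absolute value, so $1+G_\theta(y)\asymp1+\min\{y^2,y/|\theta|\}$. Therefore
$$\mathcal E_n\asymp\inf_{|\theta|<1}\big\{n\theta^2+\min(n,\sqrt n/|\theta|)\big\}\asymp n^{2/3}.$$

These results are consistent with Table 2 of [9]. Among $10^6$ samples, it records visible disagreements up to $n=75$ in the exponential model, and none in the Gaussian translation model.

## 4. Exact constants

### 4.1. Scores with exponential tails

Set
$$\chi(z)=z-\psi(z),\qquad y_*=\min_{z>0}\frac z{\sqrt{2\chi(z)}}\approx2.25.$$
The minimum is attained at some $z_*>0$, since the ratio tends to infinity at $0$ and at infinity.

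**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $G_{\theta_0}(y)/y\to\lambda_*\in(0,\infty)$ as $y\to\infty$.*

1. *In every dimension,*
$$\lim_{n\to\infty}\frac1{\sqrt n}\log\mathbb P_0\Big[\sup_{\theta\in\Theta}T(\tilde\theta,\theta)>0\Big]=-\lambda_*y_*.$$
2. *Let $\tau_n\to0$ and $\sqrt n\,\tau_n\to\infty$. Every sequence of $(A,\tau_n')$-robust estimators with $\tau_n'=o(\tau_n)$ satisfies*
$$\liminf_{n\to\infty}\frac1{n\tau_n}\log\mathbb P_0\big[\|\check\theta_n-\tilde\theta\|>\tau_n\big]\ge-\lambda_*.$$
*If $d=1$, then for the estimator $\hat\theta$ with $t=1$ the limit exists and equals $-\lambda_*$.*

In the exponential model, $Y(x)=|1-\theta_0x|$ and $\lambda_*=1$.

Outside the event of the first part, the m.l.e. is a zero of the non-negative criterion $\theta\mapsto\sup_{\theta'}T(\theta,\theta')$. Since $\rho$-estimators are near-minimizers of criteria of this form, that part gives a quantitative version of the connection found in [4].

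### 4.2. The Gaussian translation model

Here the exponent is of order $n$, and its value is governed by the constant $A$ in (1).

**Theorem 4.2.** *Let $f_\theta$ be the density of $\mathcal N(\theta,1)$, let $\Theta$ be a compact interval and let $\theta_0\in\mathring\Theta$. There is a constant $C$, independent of $A$, such that for all large enough $A$,*
$$2A-CA^{3/4}\le\liminf_{n\to\infty}\frac{-\log p_n(A,n^{-1/2})}n\le\limsup_{n\to\infty}\frac{-\log p_n(A,n^{-1/2})}n\le2A-2.$$

## 5. Proofs

### 5.1. Preliminary results

We write $Y_i,\varphi_i,Z_i$ for the values of $Y,\varphi,Z$ at $X_i$, and $\tilde Y_i=\|\dot l_{\tilde\theta}(X_i)\|$.

Choose $r_0\le1$ such that $U_0=\mathcal B(\theta_0,r_0)\subset\mathring\Theta$ and $\mathbb E_0e^{4r_0Z}<\infty$. For $\theta\in U_0$, we have $\|\dot l_\theta\|\le Z$ and $f_\theta\le e^{r_0Z}f_{\theta_0}$. We may thus differentiate under the integral sign. This gives $\mathbb E_0\ddot l_{\theta_0}=-\mathrm{Id}$ and, together with the same bounds, for $\theta\in U_0$,
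$$\int\dot l_\theta f_\theta\,d\mu=0,\qquad\int Z^3f_\theta\,d\mu\le C,\qquad\int\frac{f_\theta^2}{f_{\theta_0}}\,d\mu\le1+C\|\theta-\theta_0\|^2.\tag{4}$$
By dominated convergence, the gradient $\frac12\dot l_\theta\sqrt{f_\theta}$ of $\sqrt{f_\theta}$ is continuous in $\mathbb L^2(\mu)$ at $\theta_0$. Integrating it along a segment yields
$$8h^2(\theta,\theta')=(\theta-\theta')^TI(\theta_0)(\theta-\theta')+o(|\theta-\theta'|^2)\qquad\text{as }\theta,\theta'\to\theta_0.\tag{5}$$
This argument is valid with any norm, so (5) also proves the norm comparison in Section 2.1.

With $v=\tanh(z/4)$, we have $\psi(z)=4v/\sqrt{1+v^2}$ and $\psi'(z)=(1-v^2)(1+v^2)^{-3/2}$. Hence $0\le\chi'(z)\le\min\{1,z^2\}$. The function $\chi$ is therefore odd and $1$-Lipschitz, and
$$|\chi(z)|\le\min\{|z|,|z|^3\}\le\min\{|z|,z^2\}.\tag{6}$$

We shall use a standard uniform law of large numbers. Let $g_\xi(x)$ be continuous in $\xi$ on a compact set, with $|g_\xi|\le C(1+Z)$. For each $\gamma>0$,
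$$\mathbb P_0\Big[\sup_\xi\Big|\frac1n\sum_ig_\xi(X_i)-\mathbb E_0g_\xi\Big|>\gamma\Big]\le Ce^{-cn}.\tag{7}$$
Indeed, compactness and dominated convergence cover the class by finitely many brackets of mean width at most $\gamma/2$. Cramér's bound then applies to their endpoints.

**Lemma 5.1.** *Let $\varepsilon\in(0,1/40]$. For every large enough $B$, and then every small enough $r\le r_0$, there are events $\Omega_n$ with $\mathbb P_0(\Omega_n^c)\le Ce^{-cn}$ on which the following statements hold. Here $U=\mathcal B(\theta_0,r)$ and $\mathcal I=\{i:Z_i>B\}$.*

*(a) We have $\|\tilde\theta-\theta_0\|\le r/2$, $\ \sup_U\|\ddot L+\mathrm{Id}\|\le\varepsilon/4$ and $n^{-1}\sum_{i\in\mathcal I}Z_i\le\varepsilon/4$.*

*(b) For $u,u'\in U$, set $\delta=\|u'-u\|$ and $\varrho=\max\{\|u-\tilde\theta\|,\|u'-\tilde\theta\|\}$. Then*
$$\Big|T(u,u')-\Big\langle u'-u,\ \tilde\theta-\frac{u+u'}2\Big\rangle+\frac1n\sum_{i\in\mathcal I}\chi\big(\langle u'-u,\dot l_{\tilde\theta}(X_i)\rangle\big)\Big|\le\varepsilon\delta\varrho.$$

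*(c) Let $\theta,\theta',u,u'\in\Theta$ satisfy $\max\{\|u-\theta\|,\|u'-\theta'\|\}\le3/\sqrt n$. If $T(u,u')\ge0$ and $h(\theta,\tilde\theta)\le\sqrt\kappa\,h(\theta,\theta')$, then $\theta,\theta'\in\mathcal B(\theta_0,r/2)$.*

*Proof.* We may assume that $n$ is large.

(a) We have $\mathbb E_0(l_\theta-l_{\theta_0})\le-2h^2(\theta,\theta_0)$. By (7), $\tilde\theta$ therefore lies in any fixed neighbourhood of $\theta_0$, except with exponentially small probability. The second claim follows from (7) on $U_0$ and the continuity of $\theta\mapsto\mathbb E_0\ddot l_\theta$. The third is Cramér's bound, as soon as $\mathbb E_0Z\mathbf 1_{Z>B}\le\varepsilon/8$.

(b) Put $z=l_{u'}-l_u$, so that $|z|\le\delta Z$. We have
$$\int\tanh(z/2)\,(f_u+f_{u'})\,d\mu=\int(f_{u'}-f_u)\,d\mu=0$$
and $|\psi(z)-2\tanh(z/2)|\le2|z|^3$. By (4), the integral in the definition of $T$ is thus at most $C\delta^3$ in absolute value. The remaining part of $T$ is
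$$L(u')-L(u)-\frac1n\sum_i\chi(z(X_i)).$$
Since $\dot L(\tilde\theta)=0$, part (a) shows that $L(u')-L(u)$ differs from the inner product in the statement by at most $\varepsilon\delta\varrho/4$.

For $i\notin\mathcal I$, (6) gives $|\chi(z(X_i))|\le\delta^3B^3$. For $i\in\mathcal I$, we use that $\chi$ is $1$-Lipschitz and that
$$|z(X_i)-\langle u'-u,\dot l_{\tilde\theta}(X_i)\rangle|\le\delta\varrho Z_i.$$
The total error is at most $\varepsilon\delta\varrho/2+(B^3+C)\delta^3$. As $\delta^3\le4r\delta\varrho$, the claim holds for small $r$.

(c) Fix $\gamma>0$. We may require on $\Omega_n$ that $\sup_{\Theta^2}|T-\mathbb E_0T|\le\gamma^2$ and $h(\tilde\theta,\theta_0)\le\gamma$. Then (3) gives $h(\theta_0,u')\le(1+\sqrt2)h(\theta_0,u)+\gamma$. For $n\ge\gamma^{-2}$, the triangle inequality yields
$$h(\theta,\theta')\le(2+\sqrt2)\,h(\theta,\tilde\theta)+C\gamma\le\sqrt{\kappa/\bar\kappa}\;h(\theta,\theta')+C\gamma,$$
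where $C$ does not depend on $\gamma$. Both points are therefore within $C'\gamma$ of $\theta_0$. It remains to take $\gamma$ small. ∎

Since $\sqrt{\bar\kappa}<0.3$, relation (5) allows us to take $r$ so small that, for all $\theta,\theta',\xi\in U$,
$$h(\theta,\xi)\le\sqrt\kappa\,h(\theta,\theta')\quad\Longrightarrow\quad\|\theta-\xi\|\le0.3\,\|\theta-\theta'\|.\tag{8}$$
We always do so. We also assume that $3/\sqrt n\le r/2$.

**Lemma 5.2.** *Suppose that $\Omega_n$ occurs and that, for some $\sigma\ge0$,*
$$\frac1n\sum_{i\in\mathcal I}\min\{\delta^2\tilde Y_i^2,\ \delta\tilde Y_i\}\le\varepsilon\delta^2+\sigma\delta\qquad\text{for all }\delta\ge0.\tag{9}$$
*Then $\|\hat\theta-\tilde\theta\|\le C_0(10\sigma+22\omega)$. If $d=1$, we also have $\|\hat\theta-\tilde\theta\|\le(1+30\varepsilon)\sigma+5\omega$.*

*Proof.* By Lemma 5.1(b), (6), (9) and $\delta\le2\varrho$,
$$T(u,u')\le\Big\langle u'-u,\ \tilde\theta-\frac{u+u'}2\Big\rangle+\delta(3\varepsilon\varrho+\sigma)\qquad\text{for all }u,u'\in U.\tag{10}$$
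Both claims are clear if $\tilde\theta\in\Theta_N$. Otherwise, let $p$ be such that $\tilde\theta\in\Theta_p\setminus\Theta_{p+1}$, and let $\theta,\theta'$ be given by (P2). By Lemma 5.1(c), they lie in $\mathcal B(\theta_0,r/2)$. Hence $u=\pi(\theta)$ and $u'=\pi(\theta')$ lie in $U$.

By (8), we have $\|\tilde\theta-u\|\le0.3\delta+1.6\omega$ and $\varrho\le1.3\delta+1.6\omega$. If $\delta>0$, then (10) and $T(u,u')\ge0$ give
$$0\le-0.2\delta+1.6\omega+3\varepsilon(1.3\delta+1.6\omega)+\sigma.$$
In all cases $\delta\le10\sigma+20\omega$, so $\|\theta-\theta'\|\le10\sigma+22\omega$. The first claim follows from (P2), because $\hat\theta$ and $\tilde\theta$ belong to $\Theta_p$.

Now let $d=1$, and rescale so that $I(\theta_0)=1$. By (P3), $\Theta_p$ has length at most $10\sigma+22\omega$ and is included in $\mathcal B(\theta_0,r/2)$. Let $N'$ be the first index for which $\Theta_{N'}$ has length at most $2\omega$. We may assume that $\tilde\theta\notin\Theta_{N'}$ and, by symmetry, that $\Theta_{N'}$ lies to the right of $\tilde\theta$.

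Let $q<N'$ be the last step at which the left endpoint moves. Then $q\ge p$. Since $\Theta_q$ is longer than $2\omega$, its rounded endpoints satisfy $u<u'$. They also satisfy $T(u,u')\ge0$ and $\varrho\le10\sigma+23\omega$. By (10),
$$\frac{u+u'}2-\tilde\theta\le\sigma+3\varepsilon\varrho\le(1+30\varepsilon)\sigma+2\omega.$$
The left endpoint of $\Theta_{N'}$ is at most $(u+u')/2+\omega$, and $\hat\theta$ exceeds it by at most $2\omega$. ∎

### 5.2. Proof of Theorem 2.1

Write $\mathcal E=\mathcal E_n(\tau)$ and suppose that $\mathcal E\le c_1n$. We shall choose first a large constant $K\ge16$, and then a small $c_1$.

Take $\theta_1$ and $y$ such that
$$n\|\theta_1-\theta_0\|^2+\frac{1+G_{\theta_1}(y)}{H(y)}\le2\mathcal E,\qquad\text{and set}\quad k=\frac K{H(y)}.\tag{11}$$
Then $K\le k\le2K\mathcal E$. By (2), the three numbers $\|\theta_1-\theta_0\|$, $k/n$ and $\tau$ are as small as we wish when $c_1$ is small.

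*A contaminated density.* Among the vectors of an orthonormal basis and their opposites, there is one, say $v$, such that
$$S=\{x:\langle v,\dot l_{\theta_1}(x)\rangle>y/\sqrt d\}\qquad\text{satisfies}\qquad p:=\mathbb P_0[X_1\in S]\ge\frac{e^{-G_{\theta_1}(y)}}{2d}.$$
Let $q=f_{\theta_0}\mathbf 1_S/p$ and $s=(1-k/n)f_{\theta_1}+(k/n)q$. Then $h^2(s,f_{\theta_1})\le k/n$. By (1), Assumption 2.1 and Markov's inequality, there is $C_1\ge1$, independent of $K$, such that
$$\mathbb P_s\big[\|\check\theta-\theta_1\|>\Delta\big]\le\tfrac14,\qquad\text{where }\Delta=C_1\big(\sqrt{k/n}+\tau\big).$$
We take $c_1$ small enough that $\mathcal B(\theta_1,2\Delta)\subset U_0$.

Generate a sample from $s$ by first choosing the set $J$ of observations drawn from $q$. By Chebyshev's inequality, $k/2\le|J|\le2k$ with probability at least $3/4$. There is thus a fixed set $J$ of such a size for which the conditional law $\mathbb Q$ of the sample satisfies $\mathbb Q[\|\check\theta-\theta_1\|\le\Delta]\ge1/2$.

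Under $\mathbb Q$, the scores $\dot l_{\theta_1}(X_i)$, $i\notin J$, are independent and centred with bounded variance, by (4). Hence, for a constant $C_2$ independent of $K$, the event
$$\mathcal A=\Big\{\|\check\theta-\theta_1\|\le\Delta,\quad\langle v,\dot L(\theta_1)\rangle\ge\frac{ky}{2n\sqrt d}-\frac{C_2}{\sqrt n}\Big\}$$
satisfies $\mathbb Q(\mathcal A)\ge1/4$.

*Change of measure.* The Cauchy–Schwarz inequality and (4) give
$$\frac1{16}\le\mathbb P_0(\mathcal A)\ \mathbb E_0\Big(\frac{d\mathbb Q}{d\mathbb P_0}\Big)^2\le\mathbb P_0(\mathcal A)\,p^{-2k}\,e^{Cn\|\theta_1-\theta_0\|^2}.$$
By (11), $\mathbb P_0(\mathcal A)\ge e^{-CK\mathcal E}$.

Choose $C_3$ such that the event $\mathcal A'=\{\sum_iZ_i\le C_3n\}$ has probability at least $1-e^{-n}$. Since $n\ge\mathcal E/c_1$, we obtain $\mathbb P_0(\mathcal A\cap\mathcal A')\ge\frac12e^{-CK\mathcal E}$ for small $c_1$.

*Absence of roots.* The definition of $k$ gives $k\ge Kn/y^2$ and $k\ge Kn\tau/y$. Therefore
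$$\frac{ky}n\ge\max\big\{\sqrt{Kk/n},\,K\tau\big\}\ge\frac{\sqrt K}{2C_1}\,\Delta.$$
We also have $\Delta\ge\tau\ge n^{-1/2}$. On $\mathcal A\cap\mathcal A'$, every $\theta\in\mathcal B(\theta_1,2\Delta)$ thus satisfies
$$\langle v,\dot L(\theta)\rangle\ge\Delta\Big(\frac{\sqrt K}{4C_1\sqrt d}-C_2-2C_3\Big).$$
We fix $K$ so that this is positive. The ball $\mathcal B(\theta_1,2\Delta)$ then contains no root of $\dot L$. As it lies in $\mathring\Theta$, it does not contain $\tilde\theta$ either. It includes $\mathcal B(\check\theta,\tau)$, which completes the proof. ∎

### 5.3. Proof of Theorem 2.2

By (2), it suffices to treat large $n$. Write $\mathcal E=\mathcal E_n(\tau)$. We apply Lemma 5.1 with $\varepsilon=1/(40C_0)$ and with $B$ so large that $(\mathbb E_0Z^4\mathbf 1_{Z>B})^{1/2}\le\varepsilon/16$.

Suppose that $\Omega_n$ occurs and that
$$\sum_{i\in\mathcal I}H(\tilde Y_i)\le\varepsilon.\tag{12}$$
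Each term is then smaller than $1$, so $nH(\tilde Y_i)=\min\{\tilde Y_i^2,\tilde Y_i/\tau\}$. Since
$$\min\{\delta^2y^2,\delta y\}\le(\delta^2+\tau\delta)\min\{y^2,y/\tau\},$$
condition (9) holds with $\sigma=\varepsilon\tau$. Lemma 5.2 gives $\|\hat\theta-\tilde\theta\|\le\tau+22C_0\omega$, as required. It remains to show that (12) fails on $\Omega_n$ with probability at most $Ce^{-c\mathcal E}$.

*Location of the m.l.e.* Let $V=\{\theta\in U:n\|\theta-\theta_0\|^2\le\mathcal E/2\}$. On $\Omega_n$, we have $\|\tilde\theta-\theta_0\|\le2\|\dot L(\theta_0)\|$. Bernstein's inequality and $\mathcal E\le Cn$ give
$$\mathbb P_0\big[\Omega_n\cap\{\tilde\theta\notin V\}\big]\le Ce^{-c\mathcal E}.$$

*A fixed parameter.* Let $\theta\in V$. By the definition of $\mathcal E$, we have $\mathcal EH(y)/2\le1+G_\theta(y)$ for all $y$. The variable $W=\mathcal EH(\|\dot l_\theta(X_1)\|)/2$ therefore satisfies $\mathbb P_0[W>w]\le e^{1-w}$ for all $w>0$. In particular, $\mathbb E_0e^{W/2}\le4$.

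We also have $W\le\mathcal EZ^2/(2n)$. By $e^x-1\le xe^x$ and the Cauchy–Schwarz inequality,
$$\mathbb E_0\big[(e^{W/4}-1)\mathbf 1_{Z>B}\big]\le\frac{\mathcal E}{8n}\,\mathbb E_0\big[Z^2e^{W/4}\mathbf 1_{Z>B}\big]\le\frac{\varepsilon\mathcal E}{64n}.$$
Chernoff's bound then gives
$$\mathbb P_0\Big[\sum_{i\in\mathcal I}H(\|\dot l_\theta(X_i)\|)>\frac\varepsilon4\Big]\le\exp\Big(-\frac{\varepsilon\mathcal E}{32}+\frac{\varepsilon\mathcal E}{64}\Big).\tag{13}$$

*Passage to the m.l.e.* Apply (13) to a $1/n$-net of $V$ with at most $Cn^d$ points. Since $\mathcal E\ge c\sqrt n$, the union bound is still at most $Ce^{-c\mathcal E}$.

Suppose that $\tilde\theta\in V$ and that none of these events occurs. Let $\theta$ be a net point nearest to $\tilde\theta$, so that $\tilde Y_i\le\|\dot l_\theta(X_i)\|+Z_i/n$. The function $\sqrt H$ is non-decreasing, concave and zero at $0$, so $H(y+y')\le2H(y)+2H(y')$. Consequently, on $\Omega_n$,
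$$\sum_{i\in\mathcal I}H(\tilde Y_i)\le\frac\varepsilon2+\frac2{n^3}\Big(\sum_{i\in\mathcal I}Z_i\Big)^2\le\varepsilon.$$
This is (12). ∎

### 5.4. Proofs of Corollaries 2.1 and 2.2

For Corollary 2.1, take $t=1$. Set $\check\theta=\tilde\theta$ if $|\hat\theta-\tilde\theta|\le67C_0\tau/\sqrt{8\underline R}$, and $\check\theta=\hat\theta$ otherwise. Then $h(\check\theta,\hat\theta)\le C\tau$, so $\check\theta$ is $(A_0,\tau)$-robust for some constant $A_0$. Theorem 2.2 gives $\mathbb P_0[\check\theta\ne\tilde\theta]\le Ce^{-c\mathcal E_n(\tau)}$. Together with (2), this proves the first inequality. The second follows from Theorem 2.1 when $\mathcal E_n(\tau)\le cn$, and is immediate otherwise.

For Corollary 2.2, suppose first that the score is locally sub-Gaussian. Then $H(y)\le y^2/n$ gives $\mathcal E_n\ge cn$. We conclude by Theorem 2.2 with $\tau=0$ and Lemma 5.1(a).

Otherwise, for each $\varepsilon>0$ there are $\theta$ and $y$ with $\|\theta-\theta_0\|^2\le\varepsilon$ and $1+G_\theta(y)\le\varepsilon y^2$. We may assume that $\tau_n\ge n^{-1/2}$. For large $n$ we have $H(y)=y^2/n$, and hence $\mathcal E_n(\tau_n)\le2\varepsilon n$. Thus $\mathcal E_n(\tau_n)=o(n)$, and Theorem 2.1 applies. ∎

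### 5.5. Proof of Theorem 4.1

The event $\Omega_n^c$ is negligible at both scales $\sqrt n$ and $n\tau_n$.

*Upper bounds.* Fix $\lambda\in(0,\lambda_*)$ and $\varepsilon\in(0,1/40]$. By Hölder's inequality, there is $r_1>0$ such that $\bar Y=Y+r_1\varphi$ satisfies $\mathbb E_0\bar Y^2e^{\lambda\bar Y}<\infty$. Apply Lemma 5.1 with $B$ such that $\mathbb E_0\bar Y^2e^{\lambda\bar Y}\mathbf 1_{Z>B}\le\varepsilon^2$, and with $r\le r_1$. Then $\tilde Y_i\le\bar Y_i$ on $\Omega_n$. For all $a,x>0$, Chernoff's bound and $e^w-1\le we^w$ give
$$\mathbb P_0\Big[\sum_{i\in\mathcal I}\min\{\bar Y_i^2/a,\ \bar Y_i\}\ge x\Big]\le\exp\big(-\lambda x+\lambda n\varepsilon^2/a\big).\tag{14}$$

For the first part, take $y=y_*\sqrt{1-2\varepsilon}$ and $a=x=y\sqrt n$. Outside the event in (14), we have $\bar Y_i<a$ for all $i\in\mathcal I$, and hence $\sum_{\mathcal I}\bar Y_i^2<ny^2$.

Suppose in addition that $\Omega_n$ occurs and that $T(\tilde\theta,\theta')>0$ for some $\theta'$. By Lemma 5.1(c), $\theta'\in U$. Lemma 5.1(b) and $|\chi(z)|\le z^2/(2y_*^2)$ then give
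$$T(\tilde\theta,\theta')\le\|\theta'-\tilde\theta\|^2\Big(-\frac12+\frac{y^2}{2y_*^2}+\varepsilon\Big)=0,$$
a contradiction. The probability in the first part is thus at most $e^{-\lambda(y-\varepsilon^2/y)\sqrt n}+Ce^{-cn}$.

For the second part, take $\sigma=\tau_n/(1+31\varepsilon)$, $a=\varepsilon/\sigma$ and $x=n\sigma$. We have
$$\min\{\delta^2y^2,\delta y\}\le(a\delta^2+\delta)\min\{y^2/a,y\}.$$
Hence (9) holds on $\Omega_n$ outside the event in (14), whose probability is at most $e^{-\lambda(1-\varepsilon)n\sigma}$. If $d=1$, Lemma 5.2 then gives $\|\hat\theta-\tilde\theta\|\le\tau_n$ for large $n$.

In both cases, we conclude by letting $\varepsilon\to0$ and $\lambda\to\lambda_*$.

*Lower bound in the first part.* Fix $y'>y>y_*$, and $\varepsilon\le1/40$ such that $y^2/y_*^2>1+4\varepsilon$. Take $B$ with $\mathbb E_0Z^2\mathbf 1_{Z>B}\le\varepsilon/2$. For $r$ small enough,
$$\mathbb P_0[Y_1-r\varphi_1>y\sqrt n]\ge\mathbb P_0[Y_1>y'\sqrt n]-\mathbb P_0[r\varphi_1>(y'-y)\sqrt n]=e^{-(\lambda_*y'+o(1))\sqrt n}.$$
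The event $\{\sum_{i\ge2}Z_i^2\mathbf 1_{Z_i>B}\le\varepsilon n\}$ is independent of $X_1$ and has probability at least $1/2$.

Suppose that both events and $\Omega_n$ occur. Then $\tilde Y_1>y\sqrt n$. Set
$$\theta'=\tilde\theta-z_*\,\dot l_{\tilde\theta}(X_1)/\tilde Y_1^2,\qquad\delta=\|\theta'-\tilde\theta\|=z_*/\tilde Y_1.$$
For large $n$, we have $1\in\mathcal I$ and $\theta'\in U$. By Lemma 5.1(b) and (6),
$$T(\tilde\theta,\theta')\ge-\frac{\delta^2}2+\frac{\chi(z_*)}n-2\varepsilon\delta^2=\delta^2\Big(-\frac12+\frac{\tilde Y_1^2}{2ny_*^2}-2\varepsilon\Big)>0.$$
We conclude by letting $y'\to y_*$.

*Lower bound in the second part.* Fix $\varepsilon\in(0,1/40]$ and let $S=\{Y>(1+3\varepsilon)n\tau_n\}$. Let $q$ be the density $f_{\theta_0}$ conditioned on $S$, and set $s=(1-1/n)f_{\theta_0}+q/n$. By (1), $\mathbb E_s\|\check\theta_n-\theta_0\|^2=o(\tau_n^2)$.

With probability at least $1/e$, exactly one observation is drawn from $q$. Hence, for some index $j$, the law $\mathbb Q=\mathbb P_0[\,\cdot\mid X_j\in S]$ satisfies $\mathbb E_{\mathbb Q}\|\check\theta_n-\theta_0\|^2=o(\tau_n^2)$. With $\mathbb Q$-probability tending to one,
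$$\|\check\theta_n-\theta_0\|\le\varepsilon\tau_n\qquad\text{and}\qquad\|\dot L(\theta_0)\|\ge(1+2\varepsilon)\tau_n.$$
On $\Omega_n$, we have $\|\dot L(\theta_0)\|\le(1+\varepsilon/4)\|\tilde\theta-\theta_0\|$. These three inequalities imply $\|\check\theta_n-\tilde\theta\|>\tau_n$. For large $n$, this event therefore has $\mathbb P_0$-probability at least
$$\tfrac12\,\mathbb P_0[X_1\in S]-Ce^{-cn}=e^{-(\lambda_*(1+3\varepsilon)+o(1))\,n\tau_n}.$$
Letting $\varepsilon\to0$ completes the proof. ∎

### 5.6. Proof of Theorem 4.2

Here $\tilde\theta$ is the projection of the sample mean $\bar X$ on $\Theta$, and $h^2(\theta,\theta')=1-e^{-(\theta-\theta')^2/8}$.

*Impossibility.* Suppose that, along a subsequence, some $(A,n^{-1/2})$-robust estimators satisfy $\mathbb P_0[\check\theta_n\ne\tilde\theta]\le e^{-bn}$. Fix $b'\in(0,b)$ and a small $\varepsilon>0$. Set
$$a=\sqrt{2b'/\varepsilon},\qquad s=(1-\varepsilon)f_{\theta_0}+\varepsilon f_{\theta_0+a}.$$
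By convexity, the Kullback–Leibler divergence of $s$ from $f_{\theta_0}$ is at most $\varepsilon a^2/2=b'$. By the law of large numbers, $d\mathbb P_s/d\mathbb P_0\le e^{n(b+b')/2}$ with $\mathbb P_s$-probability tending to one. It follows that $\mathbb P_s[\check\theta_n\ne\tilde\theta]\to0$.

Thus $\check\theta_n$ tends in $\mathbb P_s$-probability to $\theta_0+\varepsilon a$, which belongs to $\Theta$ for small $\varepsilon$. Passing to the limit in (1) gives
$$h^2(s,f_{\theta_0+\varepsilon a})\le A\,h^2(s,f_{\theta_0})\le A\big(1-\sqrt{1-\varepsilon}\big).$$
On the other hand, by the subadditivity of the square root,
$$h^2(s,f_{\theta_0+\varepsilon a})\ge1-\sqrt{1-\varepsilon}\,e^{-\varepsilon^2a^2/8}-\sqrt\varepsilon\,e^{-(1-\varepsilon)^2a^2/8}=\frac\varepsilon2+\frac{b'\varepsilon}4+o(\varepsilon).$$
Letting $\varepsilon\to0$ and $b'\to b$ yields $b\le2A-2$.

*Construction.* Let $K\ge4$, and let $\mathcal C$ be the event on which
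$$\Big|\sum_{i\in J}(X_i-\bar X)\Big|\le K\sqrt{n|J|}\qquad\text{for all }J\subset\{1,\dots,n\}.$$
Set $\check\theta=\tilde\theta$ on $\mathcal C$, and $\check\theta=\hat\theta$ (with $t=1$) otherwise. Under $\mathbb P_0$, each of these sums is a centred Gaussian variable with variance at most $|J|$. Therefore
$$\mathbb P_0[\check\theta\ne\tilde\theta]\le2^{n+1}e^{-K^2n/2}.\tag{15}$$

We now bound the risk. Let $s$ be any density, and let $\theta\in\Theta$ attain $\eta=h(s,\mathscr F)$. Put
$$w=\sqrt K,\qquad S=\{s>w^2f_\theta\},\qquad g=s\mathbf 1_{S^c}.$$
On $S$, the difference $\sqrt s-\sqrt{f_\theta}$ is at least $(1-1/w)\sqrt s$, and also at least $\sqrt{f_\theta}$. Hence
$$\int_Ss\le\frac{2\eta^2}{(1-1/w)^2},\qquad\int\big(\sqrt g-\sqrt{f_\theta}\big)^2\le2\eta^2.$$
Since $g\le w^2f_\theta$, we have $\int(x-\theta)^2g\le w^2$. By the Cauchy–Schwarz inequality,
$$\Big|\int(x-\theta)\,g\Big|=\Big|\int(x-\theta)(g-f_\theta)\Big|\le\sqrt2\,(1+w)\,\eta.$$

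Let $J=\{i:X_i\in S\}$, $\nu=|J|/n$ and $W=n^{-1}\sum_{i\notin J}(X_i-\theta)$. The preceding bounds give
$$(\mathbb E_s\nu)^{1/2}\le\frac{\sqrt2\,\eta}{1-1/w},\qquad(\mathbb E_sW^2)^{1/2}\le\sqrt2\,(1+w)\,\eta+\frac w{\sqrt n}.$$
We have the identity $(1-\nu)(\bar X-\theta)=W+n^{-1}\sum_{i\in J}(X_i-\bar X)$. On $\mathcal C$, it follows that
$$h(\theta,\tilde\theta)\le\min\Big\{1,\frac{|\bar X-\theta|}{\sqrt8}\Big\}\le\nu+\frac{(1-\nu)|\bar X-\theta|}{\sqrt8}\le\Big(1+\frac K{\sqrt8}\Big)\sqrt\nu+\frac{|W|}{\sqrt8}.$$
On $\mathcal C^c$ we use the robustness of $\hat\theta$. Minkowski's inequality then gives, with $C$ independent of $K$,
$$\big(\mathbb E_sh^2(s,f_{\check\theta})\big)^{1/2}\le\Big(\frac K2+C\sqrt K\Big)\eta+C\sqrt{\frac Kn}.$$
By the Cauchy–Schwarz inequality, $\check\theta$ is $(K^2/4+C'K^{3/2},\,n^{-1/2})$-robust.

For large $A$, choose $K$ such that $K^2/4+C'K^{3/2}=A$. The limiting exponent in (15) is then $K^2/2-\log2\ge2A-C''A^{3/4}$. ∎
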